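\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{Kernel Regression with Limited Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares regression with dot-product kernels when the learner may read only $k$ of the $d$ attributes of each training example. For a kernel of degree $r$, known methods need on the order of $d^r$ examples. We give polynomial-time algorithms whose sample complexity is linear in $d$ for every $r$ and every distribution on the unit ball, provided that $k\ge 2r$, and we prove matching lower bounds. For a fixed kernel of degree $r\ge2$, and up to an additive polynomial in $1/\eps$ that does not depend on $d$, excess risk $\eps$ takes $\Theta(d/(k\eps^{2-1/r}))$ examples. If the output must obey the norm constraint, it takes $\tilde\Theta(d/(k\eps^2)+d/(k^2\eps^4))$. Thus in high dimension an unconstrained learner reads \emph{fewer} attributes than any learner that reads whole examples, while a constrained learner with a small budget must read more. Learning is impossible with fewer than $2r$ attributes per example, and requires $\Omega((d/k)^r)$ examples if the attributes are chosen non-adaptively.
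\end{abstract}

\section{Introduction}

Measuring attributes is often the expensive part of collecting data. A participant in a clinical study will agree to a handful of tests, but not to thousands. The limited attribute observation (LAO) model captures this by letting the learner choose $k$ of the $d$ attributes of each training example. For linear regression the restriction costs nothing. Answering a question of \citet{css10}, \citet{hk12} showed that Ridge regression reaches excess risk $\eps$ after reading $O(d/\eps^2)$ attributes in total, as many as it reads with full information.

Outcomes often depend on interactions between attributes, and the standard way to model these is a kernel. With full information, $O(1/\eps^2)$ examples still suffice. With limited observation, kernels look expensive. A kernel of degree $r$ has on the order of $d^r$ monomials, each example shows only a few of them, and the inner product of two examples cannot be computed. This leads to our question: \emph{can a nonlinear regressor be learned from a few attributes per example, with a total number of attributes that is only linear in the dimension?}

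We show that it can, for every dot-product kernel of finite degree and with no assumption on the data beyond boundedness. We also determine the optimal rate in high dimension. The rate depends on whether the learner is \emph{proper}, meaning that its output obeys the same norm constraint as the regressors it competes with. Table~\ref{tab} lists the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Learner & New upper bound & New lower bound & Previous bound\\
\hline\hline
Improper & $O\big(\frac{d}{k\eps^{2-1/r}}\big)$ & $\Omega\big(\frac{d}{k\eps^{2-1/r}}\big)$ & $O\big(\frac{d^r}{k\eps^2}\big)$\\
\hline
Proper & $\tilde O\big(\frac{d}{k\eps^2}+\frac{d}{k^2\eps^4}\big)$ & $\Omega\big(\frac{d}{k\eps^2}+\frac{d}{k^2\eps^4}\big)$ & $O\big(\frac{d^r}{k\eps^2}\big)$\\
\hline
\end{tabular}
\caption{Number of examples for a fixed kernel of degree $r\ge2$, with $k\ge2r$. The new upper bounds omit an additive $(r/\eps)^{O(1)}$, which depends on neither $d$ nor $k$. The previous bound comes from running the Ridge algorithm of \citet{hk12} on the monomials.}
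\label{tab}
\end{table}

Neither rate corresponds to the $d/\eps^2$ attributes of full information. With constant $k$ and large $d$, proper learning needs about $d/\eps^4$ attributes, whether the kernel is quadratic or of any higher degree. Improper learning needs only $d/\eps^{2-1/r}$, and the resulting predictor reads a number of attributes independent of $d$ at test time.

The sample size and running time of our algorithms are polynomial in the degree. The results therefore extend to the Gaussian kernel on normalized data, for which $\Theta(\log(1/\eps)/\log\log(1/\eps))$ attributes per example are necessary and sufficient.

\subsection{Related work}

The model goes back to \citet{bd98}. Linear regression in it was studied by \citet{css10} and \citet{hk12}, the latter building on the sampling method of \citet{chw10}. We follow these papers in estimating products from two independent samples of one example. \citet{ks15} first estimate the magnitudes of the attributes and then sample by importance, a plan we also adopt. \citet{bhk16} proved that one attribute per example is not enough for linear regression. Theorem~\ref{thm:lb-budget}(a) extends this to degree $r$.

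The known guarantees for kernels are exponential in the degree. The noisy-data algorithm of \citet{css11} can be run on sampled attributes, with bounds that grow like $d^{\Theta(r)}$. Reweighting monomials under random erasures, as in \citet{kwm26}, also has a cost exponential in the degree. \citet{gres16} study principal component analysis in the LAO model, with a bound linear in $d$ when the target error is small compared to $1/d$. Our proper algorithm begins with a subspace estimate for the opposite regime.

Our algorithms compress tensors one factor at a time. This is the tensor-train format \citep{os11}. \citet{ll22} and \citet{dk24} used such iterated projections to estimate high moments of latent-variable models from complete examples. We take this idea from them, and the method for sampling an entry of a tensor train from \citet{fv12}.

\section{Setting and Result Statement}

\subsection{Kernel regression}

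Examples $(x,y)$ are drawn independently from an unknown distribution $\D$ on $\R^d\times\R$ with $\norm{x}\le1$ and $|y|\le1$. Norms of vectors and tensors are Euclidean, and norms of matrices are spectral unless marked otherwise. We write $x[j]$ for the $j$th attribute. The risk of a predictor $h$ is $L(h)=\frac12\E(h(x)-y)^2$.

A \emph{dot-product kernel} has the form
\[
K(x,x')=\sum_{s\ge0}a_s\ip{x,x'}^s,\qquad a_s\ge0,\quad\sum_s a_s\le1 .
\]
Its degree is the largest $s$ with $a_s>0$, and its feature map is $\Phi(x)=(\sqrt{a_s}\,x^{\otimes s})_{s\ge0}$. Kernel Ridge regression competes with the unit ball of the associated Hilbert space,
\[
\F_K=\{f_w:\norm{w}\le1\},\qquad f_w(x)=\ip{w,\Phi(x)}=\sum_s\sqrt{a_s}\,\ip{w_s,x^{\otimes s}} .
\]
For a ball of radius $B$ and labels in $[-B,B]$, replace $\eps$ by $\eps/B^2$ throughout. Functions in $\F_K$ take values in $[-1,1]$, where the loss is $2$-Lipschitz and at most $2$.

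An LAO learner receives $m$ examples one after another. For each it sees $y$ and reads at most $k\le d$ attributes, which it may choose adaptively. It is \emph{$\eps$-accurate} if for every $\D$ its output $h$ satisfies $\E L(h)\le\min_{f\in\F_K}L(f)+\eps$. It is \emph{proper} if $h\in\F_K$ always, whereas an improper learner may output any function. We assume $\eps\le\frac12$.

With full information and $d\ge1/\eps$, both kinds of learner need $\Theta(1/\eps^2)$ examples for any fixed nonconstant kernel. The lower bound is the usual one, with $\Theta(1/\eps)$ basis vectors whose labels have bias $\pm\Theta(\sqrt\eps)$ (cf.\ \citealp{sh15}).

\subsection{Limitations on LAO kernel regression}

The following bounds are information-theoretic and allow kernels of infinite degree. They are proved in Appendix~\ref{app:lb}. In each, $c>0$ depends only on $K$ and $r$.

\begin{theorem}\label{thm:lb-improper}
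Let $r\ge1$ and $a_r>0$. If $\eps\le c$ and $d\ge k/(c\eps^2)$, then every $\eps$-accurate learner uses at least $c\,d/(k\eps^{2-1/r})$ examples.
\end{theorem}

\begin{theorem}\label{thm:lb-proper}
Let $a_s>0$ for some $s\ge2$. If $\eps\le c$ and $d\ge\log(1/\eps)/(c\eps^2)$, then every proper $\eps$-accurate learner uses at least $c\,\big(d/(k\eps^2)+d/(k^2\eps^4)\big)$ examples.
\end{theorem}

Our algorithms need $2r$ attributes per example and choose them adaptively. Neither requirement can be dropped.

\begin{theorem}\label{thm:lb-budget}
Let $r\ge1$, $a_r>0$ and $d\ge2r$.
\begin{enumerate}
\item[(a)] If $k<2r$ and $\eps<a_r/(64(2r)^r)$, then no learner is $\eps$-accurate, whatever the number of examples.
\item[(b)] A $c$-accurate learner that chooses the attributes independently of the data uses at least $c\,(d/k)^r$ examples.
\end{enumerate}
\end{theorem}

\subsection{Algorithmic results}

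The constants in the upper bounds are absolute, and $\tilde O$ hides powers of $\log(dr/\eps)$. Both algorithms use a number of arithmetic operations and eigendecompositions polynomial in $d$, $r$ and $1/\eps$.

\begin{theorem}\label{thm:proper}
For a kernel of degree $r\ge1$ and $k\ge2r$, there is a proper $\eps$-accurate learner with
\[
m=\tilde O\left(\frac{r^2d}{k\eps^2}+\frac{r^4d}{k^2\eps^4}\right)+(r/\eps)^{O(1)} .
\]
\end{theorem}

\begin{theorem}\label{thm:improper}
For a kernel of degree $r\ge2$ and $k\ge2r$, there is an $\eps$-accurate learner with
\[
m=O\left(\frac{r^3d}{k\,\eps^{2-1/r}}\right)+(r/\eps)^{O(1)} ,
\]
whose output depends on only $(r/\eps)^{O(1)}$ attributes. For $r=1$ the same holds with the first term replaced by $O(d\log^2(1/\eps)/(k\eps))$.
\end{theorem}

The case $r=1$ is consistent with the $\Omega(d/(k\eps^2))$ bound of \citet{hk12}, which is stated for proper learners. It shows that this restriction is essential to their bound.

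\section{Algorithms for LAO kernel regression}

Throughout this section $K$ has degree $r$. Each algorithm first reduces the attribute space to dimension $(r/\eps)^{O(1)}$, and only this stage has a sample cost that depends on $d$. The reduced space still has exponentially many monomials. A second stage, common to both algorithms and described first, learns in it at polynomial cost.

The reductions rest on the following lemma. It says that a perturbation of the input is harmless, however long it is, provided that it is not concentrated in any fixed direction.

\begin{lemma}\label{lem:pert}
\leavevmode
\begin{enumerate}
\item[(a)] Let $w$ be a fixed tensor, and let $u,v$ be random tensors occupying complementary modes of $w$, with $\norm v\le1$. Then $\E\ip{w,u\otimes v}^2\le\norm w^2\norm{\E uu^\top}$.
\item[(b)] Let $x,x'$ be random vectors in the unit ball with $\norm{\E(x-x')(x-x')^\top}\le\lambda$, and let $\norm w\le1$. Then the expected losses of $f_w(x)$ and $f_w(x')$ differ by at most $2r\sqrt\lambda$.
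\item[(c)] If $\norm u\le1$ and each entry of $u$ is nonzero with probability at most $\lambda$, then $\norm{\E uu^\top}\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Flatten $w$ to a matrix $A$ with $\ip{w,u\otimes v}=v^\top Au$, and use $\E\norm{Au}^2\le\norm A_F^2\norm{\E uu^\top}$.
(b) Write $x^{\otimes s}-x'^{\otimes s}=\sum_{t=1}^s x'^{\otimes(t-1)}\otimes(x-x')\otimes x^{\otimes(s-t)}$. By (a), the two predictions are at $L_2$ distance at most $r\sqrt\lambda\sum_s\sqrt{a_s}\norm{w_s}\le r\sqrt\lambda$.
(c) By Cauchy--Schwarz, $\ip{v,u}^2\le\sum_jv[j]^2\,\mathbf 1\{u[j]\ne0\}$ for every $v$.
\end{proof}

\subsection{Regression in a known subspace}

We allow a different vector in each tensor factor. For $z=(z_1,\dots,z_r)$ with $z_t\in\R^d$, put
\[
Z_s=z_1\otimes\cdots\otimes z_s,\qquad g_w(z)=\sum_{s=0}^r\sqrt{a_s}\,\ip{w_s,Z_s},
\]
where $Z_0=1$. Thus $f_w(x)=g_w(x,\dots,x)$. We write $L(g_w(z))$ for $\frac12\E(g_w(z)-y)^2$, with the expectation over the example only.

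The algorithm uses one estimator. Let $U$ be a subspace with orthogonal projection $\Pi_U$, and let $\phi$ be a vector whose entries can be read. The estimator $\mathtt{Est}(U,\phi)$ draws an index $J$ with probability $\Pi_U[J,J]/\dim U$, reads $\phi[J]$, and returns
\[
\tilde\phi=\frac{\dim U}{\Pi_U[J,J]}\;\phi[J]\;\Pi_Ue_J .
\]
It returns $0$ if $U=\{0\}$. Since $\norm{\Pi_Ue_J}^2=\Pi_U[J,J]$,
\begin{equation}\label{eq:est}
\E\tilde\phi=\Pi_U\phi,\qquad\E\norm{\tilde\phi}^2\le\dim U\cdot\norm\phi^2 .
\end{equation}
The ambient dimension does not appear here. So it is enough to keep $\dim U$ small as the degree grows, which is what Algorithm~\ref{alg:chain} does.

\begin{algorithm}[ht]
\caption{\textsc{Chain}. Parameters: accuracy $\eps$, orthogonal projections $P_1,\dots,P_r$ of rank at most $n$}
\label{alg:chain}
\begin{algorithmic}[1]
\STATE $q\gets\lceil48r^2/\eps^2\rceil$, \ $V_0\gets\R$
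\FOR{$s=1$ \TO $r$}
\STATE $U_s\gets V_{s-1}\otimes\operatorname{range}(P_s)$
\STATE On each of $q^4n^2$ new examples, get $\tilde\phi,\tilde\phi'$ from two independent calls to $\mathtt{Est}(U_s,Z_s)$
\STATE $\tilde C_s\gets$ the average of $\frac12(\tilde\phi\tilde\phi'^\top+\tilde\phi'\tilde\phi^\top)$, as an operator on $U_s$
\STATE $V_s\gets$ the span of the top $q$ eigenvectors of $\tilde C_s$ (all of $U_s$ if $\dim U_s\le q$)
\ENDFOR
\STATE $V\gets V_0\oplus\cdots\oplus V_r$
\STATE Run $\lceil(4\dim V/\eps)^2\rceil$ steps of projected gradient descent on the unit ball of $V$, starting at $0$. The gradient estimate at $w$ is $(\ip{w,\tilde\phi}-y)\,\tilde\phi'$, where $\tilde\phi,\tilde\phi'$ come from two independent calls to $\mathtt{Est}(V,(\sqrt{a_s}Z_s)_s)$ on a new example
\RETURN the average $\hat w$ of the iterates
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:chain}
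Suppose $\norm{z_t}\le1$ for all $t$ and $|y|\le1$. Then \textsc{Chain} reads at most $2r$ entries of $z$ per example, uses $O(r^9n^2/\eps^8)$ examples, and runs in time polynomial in $d$, $n$, $r$ and $1/\eps$. Its output satisfies $\norm{\hat w}\le1$ and, for every $\norm w\le1$,
\[
\E\,L(g_{\hat w}(z))\le L(g_w(P_1z_1,\dots,P_rz_r))+\eps .
\]
\end{theorem}

\subsubsection{Analysis}

We first show that little is lost by restricting $w$ to $V$.

\begin{lemma}\label{lem:chain}
For every $\norm w\le1$ we have $\E\,L(g_{\Pi_Vw}(z))\le L(g_w(P_1z_1,\dots,P_rz_r))+\eps/2$.
\end{lemma}

\begin{proof}
Let $C_s$ be the second-moment operator of $\Pi_{U_s}Z_s$. Its trace is at most $1$, so its $(q+1)$st eigenvalue is at most $1/q$. Given $U_s$, which has dimension at most $qn$, \eqref{eq:est} shows that $\tilde C_s$ is unbiased and that $\E\norm{\tilde C_s-C_s}_F\le qn/\sqrt{q^4n^2}=1/q$.

Put $u_s=(\Pi_{U_s}-\Pi_{V_s})Z_s$, and let $\lambda_s$ be the norm of its second-moment operator for the given subspaces. For a unit vector $v\in U_s$ orthogonal to $V_s$, the value $v^\top\tilde C_sv$ is at most the $(q+1)$st eigenvalue of $\tilde C_s$. By Weyl's inequality, $v^\top C_sv\le1/q+2\norm{\tilde C_s-C_s}$. Hence $\E\lambda_s\le3/q$.

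Let $Y_s=\Pi_{V_s}Z_s$. Since $\Pi_{U_s}=\Pi_{V_{s-1}}\otimes P_s$, we have $u_s=Y_{s-1}\otimes P_sz_s-Y_s$, and therefore
\[
P_1z_1\otimes\cdots\otimes P_sz_s-Y_s=\sum_{t=1}^su_t\otimes P_{t+1}z_{t+1}\otimes\cdots\otimes P_sz_s .
\]
Now $g_{\Pi_Vw}(z)=\sum_s\sqrt{a_s}\ip{w_s,Y_s}$. By Lemma~\ref{lem:pert}(a), its $L_2$ distance from $g_w(P_1z_1,\dots,P_rz_r)$ is at most $\sum_{t=1}^r\sqrt{\lambda_t}$. The expectation of this sum is at most $r\sqrt{3/q}\le\eps/4$, and both predictions lie in $[-1,1]$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:chain})]
Each call to $\mathtt{Est}$ reads at most $r$ entries of $z$, and the number of examples is $O(rq^4n^2)$. By \eqref{eq:est}, the gradient estimates are unbiased for the risk restricted to $V$, with second moment at most $G^2=4(\dim V)^2$. After $M$ steps of size $1/(G\sqrt M)$, the averaged iterate of projected gradient descent has expected suboptimality at most $G/\sqrt M$ \citep{zink}, which is at most $\eps/2$ here. Together with Lemma~\ref{lem:chain} this gives the risk bound.

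For the running time, store all vectors by their coordinates in orthonormal bases. Let the columns of $Q_s$ be the basis of $V_s$. Since $V_s\subseteq V_{s-1}\otimes\R^d$, row $(j_1,\dots,j_s)$ of $Q_s$ is a product $A_1[j_1]\cdots A_s[j_s]$ of known matrices of size at most $q\times q$. This row is the coordinate vector of $\Pi_{V_s}e_J$, and its squared norm is $\Pi_{V_s}[J,J]$. As $Q_{t-1}^\top Q_{t-1}=I$, summing the squared norm over $j_1,\dots,j_{t-1}$ gives $\norm{A_t[j_t]\cdots A_s[j_s]}_F^2$. So $j_s,j_{s-1},\dots,j_1$ can be drawn one at a time in polynomial time. The same applies to $U_s$. For $V$, first choose $s$ with probability proportional to $\dim V_s$.
\end{proof}

\subsection{Proper regression}

The proper learner runs \textsc{Chain} on a subspace that captures every direction of large variance. The procedure that finds this subspace is given in Appendix~\ref{app:pca}.

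\begin{lemma}\label{lem:pca}
Let $k\ge2$ and $0<\lambda\le\frac12$. From $O\big((\frac d{k\lambda}+\frac d{k^2\lambda^2})\log^4\frac{2d}\lambda\big)$ examples, one can compute in polynomial time an orthogonal projection $P$ of rank at most $\lceil1/\lambda\rceil$ such that, with probability at least $1-\lambda$,
\[
\norm{\E(x-Px)(x-Px)^\top}\le12\lambda .
\]
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:proper})]
Apply Lemma~\ref{lem:pca} with $\lambda=\eps^2/(200r^2)$. Then run \textsc{Chain} with $z_t=x$, $P_t=P$ and accuracy $\eps/2$, and output $f_{\hat w}\in\F_K$. If the subspace step succeeds, Lemma~\ref{lem:pert}(b) shows that replacing $x$ by $Px$ raises the risk of any $f_w\in\F_K$ by at most $2r\sqrt{12\lambda}\le0.49\eps$. Its failure contributes at most $2\lambda\le0.01\eps$. \textsc{Chain} uses $O(r^{13}/\eps^{12})$ examples.
\end{proof}

\subsection{Improper regression}

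An improper learner can discard most attributes and give more weight to the rest. To do so it must know how large each attribute can be. By Lemma~\ref{lem:pert}, it may ignore values that occur with probability below about $\eps^2$. Detecting all the other values would cost $d/\eps^2$ readings.

We save by examining only a random fraction of the attributes that thoroughly, and reweighting. This adds variance but no further bias, and the squared loss tolerates variance $\eps$. Suppose that values of frequency $p$ are retained with probability $\theta$. A monomial of degree $r$ in such values survives with probability $\theta^r$, so the added variance is about $p/\theta^r$. We may therefore take $\theta\approx(p/\eps)^{1/r}$. The average cost per attribute is $\theta/p$, which equals $\eps^{1/r-2}$ at $p=\eps^2$.

We now make this precise. It suffices to obtain excess risk $O(\eps)$. Let $T=\lceil\log_2(r^2/\eps^2)\rceil$, and for $0\le i\le T$ put
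\[
\theta_i=\min\{1,(\eps\,\omega_i2^i)^{-1/r}\},\qquad
\omega_i=\begin{cases}2^{(i-T)/2}&\text{if }r\ge2,\\ 1/(T+1)&\text{if }r=1.\end{cases}
\]
Then $1=\theta_0\ge\cdots\ge\theta_T$ and $\sum_i\omega_i\le4$. With $C$ a large absolute constant, let
\[
\nu=Cr^3/\eps,\qquad n=\lceil r\nu2^T/\eps\rceil,\qquad R=\sqrt{1+1/r}\,/\theta_T,\qquad B=R^r/\sqrt\eps .
\]
Note that $1\le R^r\le\sqrt e\,\eps2^T=O(r^2/\eps)$. We use the convention $0/0=0$.

\begin{algorithm}[ht]
\caption{\textsc{Thin}. Parameter: accuracy $\eps$}
\label{alg:thin}
\begin{algorithmic}[1]
\STATE Split the attributes into $\lceil d/k\rceil$ groups of size at most $k$
\STATE For each group $G$ and $t\in[r]$, draw an independent depth $I_{t,G}\in\{0,\dots,T\}$ with $\Pr[I_{t,G}\ge i]=\theta_i$. Write $I_{t,j}=I_{t,G}$ for $j\in G$
\STATE $M\gets\sum_G2^{\max_tI_{t,G}}$. If $M>2\,\E M+2^T/\eps$, stop and output $0$
\STATE Read each group $G$ on $2^{\max_tI_{t,G}}$ new examples. Let $\tau_{j,i}$ be the largest magnitude of attribute $j$ among the first $2^i$ examples of its group
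\STATE Draw independent bits $\zeta_{t,j}$ with means $\pi_{t,j}=\min\{1,\nu\,\tau_{j,I_{t,j}}^2\}$. If more than $n$ of them equal $1$, stop and output $0$. Let $P_t$ project onto the coordinates with $\zeta_{t,j}=1$
\STATE For a vector $x$, let the level $\ell_j$ be the least $i\le T$ with $|x[j]|\le\tau_{j,i}$, or $\infty$ if there is none. Define
\[
\tilde x_t[j]=\mathbf 1\{\ell_j\le I_{t,j}\}\,\frac{x[j]}{\theta_{\ell_j}},\qquad z_t[j]=\frac{\zeta_{t,j}\,\tilde x_t[j]}{R\sqrt{\pi_{t,j}}}
\]
\STATE Run \textsc{Chain} on the examples $(z,y/B)$ with accuracy $\eps/B^2$, obtaining $\hat w$
\RETURN $h(x)=B\,g_{\hat w}(z^\circ)$ clipped to $[-1,1]$, where $z^\circ=z$ if $\max_t\norm{z_t}\le1$ and $z^\circ=0$ otherwise
\end{algorithmic}
\end{algorithm}

The learner is Algorithm~\ref{alg:thin}, in which we set $\theta_\infty=1$. Computing $z_t[j]$ requires only the attribute $x[j]$ and the thresholds $\tau_{j,i}$ with $i\le I_{t,j}$, all of which the algorithm has measured.

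\subsubsection{Analysis}

For the analysis, give every group its own $2^T$ examples, drawn independently of the depths, of which the algorithm reads a prefix. Then all thresholds are defined. We also define all the variables above whether or not the algorithm stops. Let
\[
\hat x_t[j]=\zeta_{t,j}\,\tilde x_t[j]/\pi_{t,j},\qquad\hat x=(\hat x_1,\dots,\hat x_r).
\]
The main step is that these sparse vectors predict almost as well as $x$.

\begin{lemma}\label{lem:thin}
For every $\norm w\le1$ we have $\E\,L(g_w(\hat x))\le L(f_w)+11\eps$.
\end{lemma}

\begin{proof}
Condition on the test example $(x,y)$ and on the thresholds, which fixes the levels. Let $\bar x$ be $x$ with its entries of infinite level set to zero. If $\ell_j\le I_{t,j}$ then $|x[j]|\le\tau_{j,I_{t,j}}$, so $\pi_{t,j}>0$ whenever $\tilde x_t[j]\neq0$. Hence $\hat x_1,\dots,\hat x_r$ are independent and identically distributed with mean $\bar x$, and $g_w(\hat x)$ has mean $f_w(\bar x)$.

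We bound the covariance $\Sigma$ of $\hat x_t$. Let $\Theta=\diag(1/\theta_{\ell_j})$. The entries of $\tilde x_t$ may be dependent, but for every $v$ the inequalities of Minkowski and Cauchy--Schwarz give
\[
\operatorname{Var}\ip{v,\tilde x_t}\le\Big(\sum_j|v[j]\,x[j]|\sqrt{1/\theta_{\ell_j}-1}\Big)^2\le v^\top(\Theta-I)v .
\]
Given the depths, the bits add a diagonal covariance with entries
\[
\tilde x_t[j]^2\,(1/\pi_{t,j}-1)\le\mathbf 1\{\ell_j\le I_{t,j}\}/(\nu\theta_{\ell_j}^2),
\]
whose means are at most $1/(\nu\theta_{\ell_j})$. So $\Sigma\preceq(1+1/\nu)\Theta-I$.

The covariance of $\hat x_1\otimes\cdots\otimes\hat x_s$ is $(\bar x\bar x^\top+\Sigma)^{\otimes s}-(\bar x\bar x^\top)^{\otimes s}$. Expand this into $2^s-1$ tensor products of positive semidefinite matrices. Using $\bar x\bar x^\top\preceq I$ and the bound on $\Sigma$ in each, we find that it is at most the diagonal matrix
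\begin{equation}\label{eq:diag}
(1+1/\nu)^s\,\Theta^{\otimes s}-I .
\end{equation}

Now average over the test example and the thresholds. By exchangeability, $\Pr[\ell_j>i]\le2^{-i}$ for $0\le i\le T$. Since $\theta_i^{-r}\le1+\eps\omega_i2^i$,
\[
\E\,\theta_{\ell_j}^{-r}\le1+\sum_{i=0}^T2^{1-i}\,\eps\,\omega_i2^i\le1+8\eps .
\]
By H\"older's inequality, every diagonal entry of $\Theta^{\otimes s}$ has mean at most $1+8\eps$ for $s\le r$. Also $(1+1/\nu)^r\le1+2\eps$. So every diagonal entry of \eqref{eq:diag} has mean at most $18\eps$. As $\sum_sa_s\le1$, the conditional variance of $g_w(\hat x)$ has mean at most $18\eps\sum_s\norm{w_s}^2\le18\eps$. The expected loss of $g_w(\hat x)$ thus exceeds that of $f_w(\bar x)$ by at most $9\eps$.

Finally, each entry of $x-\bar x$ is nonzero with probability at most $2^{-T}$. By Lemma~\ref{lem:pert}(c) and (b), the expected loss of $f_w(\bar x)$ is at most $L(f_w)+2r2^{-T/2}\le L(f_w)+2\eps$.
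\end{proof}

\begin{lemma}\label{lem:cost}
Each of the two stopping conditions holds with probability at most $\eps$. A new example has $z^\circ\ne z$ with probability at most $\kappa=re^{-\nu/(3r^2)}$. Moreover $\E M=O(r^3d/(k\eps^{2-1/r}))$ if $r\ge2$, and $\E M=O(d\log^2(1/\eps)/(k\eps))$ if $r=1$.
\end{lemma}

\begin{proof}
The variable $M$ is a sum of independent terms in $[0,2^T]$, so $\operatorname{Var}M\le2^T\E M$, and Chebyshev's inequality handles the first condition. For the second, $\E\sum_{t,j}\zeta_{t,j}\le r\nu\sum_j\E\tau_{j,T}^2\le r\nu2^T$, and Markov's inequality applies.

Condition on $x$, the thresholds and the depths. Then
\[
(1+1/r)\norm{z_t}^2=\sum_j\zeta_{t,j}\,(\theta_T\tilde x_t[j])^2/\pi_{t,j},
\qquad|\theta_T\tilde x_t[j]|\le\min\{|x[j]|,\tau_{j,I_{t,j}}\}.
\]
The sum has independent terms and mean at most $1$, and its nonconstant terms lie in $[0,1/\nu]$. By Bernstein's inequality it exceeds $1+1/r$ with probability at most $e^{-\nu/(3r^2)}$. A union bound over $t$ gives $\kappa$.

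Each group contributes at most $r\sum_i\theta_i2^i$ to $\E M$. For $r=1$ this is at most $(T+1)^2/\eps$. For $r\ge2$ it is at most
\[
r\,\eps^{-1/r}\,2^{T(1-1/r)}\sum_{i=0}^T2^{-(T-i)(1-3/(2r))}=O(r^3\eps^{1/r-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:improper})]
\textsc{Chain} uses $m'=O(r^9n^2B^{16}/\eps^8)\le C^2(r/\eps)^{O(1)}$ examples, and the output reads at most $n$ attributes. With Lemma~\ref{lem:cost} this gives the stated counts. For large $C$ we also have $\kappa m'\le\eps$.

Let $f_w$ minimize the risk in $\F_K$. Put $\Delta_t=\diag(\zeta_{t,j}/\sqrt{\pi_{t,j}})$ and $w'_s=R^s(\Delta_1\otimes\cdots\otimes\Delta_s)w_s$. Since $\hat x_t=R\Delta_tz_t$, we have $g_{w'}(z)=g_w(\hat x)$. By independence of the bits, $\E\norm{w'}^2\le R^{2r}$, so $\norm{w'}>B$ with probability at most $\eps$.

Consider an idealized run in which \textsc{Chain} receives $z^\circ$ in place of $z$. It differs from the real run with probability at most $\kappa m'\le\eps$. Fix an outcome of the first five steps for which the algorithm does not stop and $\norm{w'}\le B$. We have $P_tz_t^\circ=z_t^\circ$, and clipping cannot increase the loss. So in the idealized run Theorem~\ref{thm:chain} gives
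\[
\E L(h)\le L(g_{w'}(z^\circ))+\eps\le L(g_w(\hat x))+2\Pr[z^\circ\ne z]+\eps ,
\]
where we used $|g_{w'}(0)|\le|w_0|\le1$. The right-hand side is nonnegative for every outcome, and $L(h)\le2$ always. Averaging and applying Lemmas~\ref{lem:thin} and~\ref{lem:cost}, we get $\E L(h)\le L(f_w)+O(\eps)$ for the real run.
\end{proof}

\section{The Gaussian kernel}

Kernels of infinite degree are handled by truncation. Fix a bandwidth $\sigma$ and let $K(x,x')=\exp((\ip{x,x'}-1)/\sigma^2)$. On unit vectors this is the Gaussian kernel $\exp(-\norm{x-x'}^2/(2\sigma^2))$.

\begin{theorem}
For this kernel, as $\eps\to0$, the least $k$ that admits an $\eps$-accurate learner in all large dimensions is $\Theta(\log(1/\eps)/\log\log(1/\eps))$. There is a constant $C$ such that if $k\ge C\log(1/\eps)/\log\log(1/\eps)$ and $d\ge k\eps^{-C}$, then the sample complexity is
\[
\tilde\Theta\left(\frac d{k\eps^2}+\frac d{k^2\eps^4}\right)\ \text{for proper learners},\qquad
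\frac dk\,\eps^{-2+o(1)}\ \text{for improper learners}.
\]
Both rates are attained in polynomial time.
\end{theorem}

\begin{proof}
The coefficients $a_s$ are the Poisson probabilities with mean $\sigma^{-2}$. Hence $\sum_{s>r}a_s\le\sigma^{-2(r+1)}/(r+1)!\le\eps^2/16$ for some $r=O(\log(1/\eps)/\log\log(1/\eps))$. Deleting the terms of degree above $r$ keeps a function in $\F_K$, changes it by at most $\eps/4$ pointwise, and changes its risk by at most $\eps/2$. The upper bounds now follow from Theorems~\ref{thm:proper} and~\ref{thm:improper}.

Theorem~\ref{thm:lb-budget}(a) with $r=\lfloor k/2\rfloor+1$ forces $\eps\ge e^{-O(k\log(2k))}$, which is the lower bound on $k$. The other lower bounds are Theorem~\ref{thm:lb-proper}, and Theorem~\ref{thm:lb-improper} applied with each fixed $r$.
\end{proof}

\section{Conclusions and Open Questions}

Kernel regression in the LAO model has sample complexity linear in the dimension. Adaptivity is what makes this possible, since $(d/k)^r$ examples are needed when the observed attributes are a random subset. The exact match with full information that holds for Ridge regression does not carry over to kernels. It fails in one direction for proper learners and in the other for improper ones.

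Our bounds match only when $d/k$ exceeds a fixed polynomial in $r/\eps$. We have not optimized the additive terms, whose exponents in $1/\eps$ are $12$ for the proper algorithm and $40$ for the improper one. Finding the right dimension-free term, and with it practical algorithms, is the main open problem. It is also open whether the logarithms in Theorem~\ref{thm:proper} are needed, and whether linear dependence on $d$ is possible on adversarial sequences, where attribute magnitudes cannot be measured in advance.

\appendix

\section{Proof of Lemma~\ref{lem:pca}}\label{app:pca}

We use the matrix Bernstein inequality \citep[Theorem~1.6]{tr12}. Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\norm{X_i}\le b$, and suppose that $\sum_i\E X_iX_i^\top$ and $\sum_i\E X_i^\top X_i$ both have norm at most $\sigma^2$. Then
\[
\Pr\Big[\Big\lVert\sum_iX_i\Big\rVert\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
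\]
Let $\Lambda=C\log(2d/\lambda)$ for a large absolute constant $C$, and let $N=\lceil\Lambda/\lambda\rceil$.

\paragraph{Truncating the attributes.}
Split the attributes into $\lceil d/k\rceil$ groups of size at most $k$, and read each group on $N$ new examples. Let $S_j$ be the sum of the squares of the $N$ values of attribute $j$. For a new example define $\bar x[j]=x[j]\,\mathbf 1\{x[j]^2\le S_j\}$. We claim that with probability at least $1-\lambda/2$ the numbers $S_j$ satisfy
\begin{equation}\label{eq:scan}
\sum_jS_j\le2N,\qquad\text{and for all $j$,}\quad\Pr[\bar x[j]\ne x[j]]\le\lambda,\quad\E\,\bar x[j]^2\le\lambda S_j .
\end{equation}
The total $\sum_jS_j$ is a sum of independent variables in $[0,1]$, one per example, with mean at most $N$. It exceeds $2N$ with probability at most $e^{-N/3}$.

If $\Pr[x[j]\ne0]\le\lambda$, the two conditions for $j$ always hold. Otherwise, by continuity, there is $t>0$ with $\E\min\{x[j]^2/t,1\}=\lambda$. If $S_j\ge t$ then $\E\min\{x[j]^2/S_j,1\}\le\lambda$, which implies both conditions. If $S_j<t$, then $N$ independent copies of $\min\{x[j]^2/t,1\}$ sum to less than $1$, which has probability at most $e^{1-N\lambda/2}$. A union bound proves the claim.

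From now on assume \eqref{eq:scan}, and put $\Sigma=\E\bar x\bar x^\top$. (If $\sum_jS_j>2N$, the procedure returns $P=0$.)

\paragraph{Sampling the attributes.}
Let $p_j=S_j/(4N)+p_0$, where $p_0\ge1/(2d)$ is chosen so that the $p_j$ sum to $1$. Let $k'=\lfloor k/2\rfloor$, and let $\tilde x$ be the average of $k'$ independent copies of $\bar x[j]e_j/p_j$ with $j\sim p$. Each copy has squared norm at most $S_j/p_j^2\le8Nd$, and
\[
\E[\tilde x\mid x]=\bar x,\qquad\E[\norm{\tilde x}^2\mid x]\le1+\frac{2d}{k'}\le\frac{3d}{k'},\qquad\E\tilde x\tilde x^\top\preceq\Sigma+\frac{4N\lambda}{k'}I .
\]
Put $\beta=d/k'+Nd/k'^2\ge1$ and $\rho=2\Lambda\sqrt\beta$. Given $x$, apply Bernstein's inequality to $\tilde x-\bar x$ with $b=6\sqrt\beta$, $\sigma^2=2\beta$ and $t=\Lambda\sqrt\beta$. This gives $\Pr[\norm{\tilde x}>\rho]\le(d+1)e^{-\Lambda/8}$.

On each of $M=\lceil\Lambda\rho^2/\lambda\rceil$ new examples, draw $\tilde x$ twice independently, and replace by $0$ any draw of norm above $\rho$. Call the results $u$ and $u'$, and let $\hat\Sigma$ be the average of $\frac12(uu'^\top+u'u^\top)$. The total number of examples is within the stated bound. The bias satisfies
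\[
\norm{\E uu'^\top-\Sigma}\le8Nd\cdot2(d+1)e^{-\Lambda/8}\le\lambda/4 .
\]

\paragraph{Extracting the subspace.}
Let $H=(\Sigma+\lambda I)^{-1/2}$ and $X=Huu'^\top H$. Then $\norm X\le\rho^2/\lambda$. Since $u$ and $u'$ are independent given $x$,
\[
\E XX^\top\preceq\frac{3d}{k'\lambda}\,H\Big(\Sigma+\frac{4N\lambda}{k'}I\Big)H\preceq\frac{12\beta}\lambda I ,
\]
and the same holds for $\E X^\top X$. By Bernstein's inequality, the average of the $M$ copies of $X$ is within $\frac14$ of its mean, except with probability $2de^{-\Lambda/32}\le\lambda/2$. Adding the bias gives $\norm{H(\hat\Sigma-\Sigma)H}\le\frac12$, that is,
\[
\tfrac12(\Sigma-\lambda I)\preceq\hat\Sigma\preceq\tfrac12(3\Sigma+\lambda I).
\]
Let $P$ project onto the top $n=\lceil1/\lambda\rceil$ eigenvectors of $\hat\Sigma$, or let $P=I$ if $d\le n$. As $\operatorname{tr}\Sigma\le1$, the $(n+1)$st eigenvalue of $\hat\Sigma$ is at most $2\lambda$. So every unit vector $v$ with $Pv=0$ has $v^\top\Sigma v\le5\lambda$. By Lemma~\ref{lem:pert}(c), $\E\ip{v,x-\bar x}^2\le\lambda$. Hence $\E\ip{v,x}^2\le12\lambda$, as required. \qed

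\section{Lower bounds}\label{app:lb}

Each proof bounds the average excess risk over a random choice of $\D$. We may therefore fix the coins of the learner and treat it as deterministic. The \emph{transcript} is the record of everything it observes.

\subsection{Proof of Theorem~\ref{thm:lb-improper}}

Take $r$ disjoint groups of $d'=\lfloor d/r\rfloor$ attributes. Let $\gamma_0=\sqrt{a_r/r^r}$, $N=\lfloor(\gamma_0/(8\eps))^2\rfloor$ and $\gamma=\gamma_0/\sqrt N\in[8\eps,1]$. For each \emph{type} $b\in[N]$, draw independently a uniform sign $\sigma_b$ and a tuple $J_b$ consisting of one uniform attribute from each group. An example has a uniform type $b$ and uniform signs $\xi_1,\dots,\xi_r$, and equals
\[
x=\frac1{\sqrt r}\sum_{t=1}^r\xi_t\,e_{J_b[t]},\qquad y=\sigma_b\,\xi_1\cdots\xi_r .
\]

Call a type \emph{unique} if no other type has the same tuple. Each type is unique with probability at least $1-N/d'\ge\frac12$. Let $w_r=N^{-1/2}\sum_{b\text{ unique}}\sigma_be_{J_b}$, and $w_s=0$ for $s\ne r$. Then $f_w\in\F_K$ predicts $\gamma y$ on unique types and $0$ on the others. Hence $\E\min_{\F_K}L\le\frac12-\frac\gamma4\le\frac12-2\eps$.

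Reveal the type of each training example to the learner. Say that $b$ is \emph{found} if every attribute of $J_b$ is read on some example of type $b$, and let $p$ be the expected fraction of types found. On an example with an unread nonzero entry, the label and the observed signs are independent and uniform, whatever the value of $\sigma_b$. So if $b$ is not found, $\sigma_b$ is uniform given the tuples and the transcript, and the expected test loss on type $b$ is at least $\frac12$. Thus $\E L(h)\ge(1-p)/2$, and $\eps$-accuracy forces $p\ge2\eps$.

To bound $p$, fix all randomness except $J_b$. Let $M$ be the number of training examples of type $b$, and number the readings on these examples from $1$ to at most $kM$. Suppose $b$ is found, and consider the $r$ positions at which the attributes of $J_b$ are first read. These positions determine $J_b$. Indeed, we can replay the run from them, since every other reading on type $b$ either repeats an attribute of $J_b$ already identified or returns $0$. So at most $(kM)^r$ of the $d'^r$ values of $J_b$ lead to $b$ being found.

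The variable $M$ is a sum of independent indicators with mean $m/N$. Expanding its $r$th power and summing over one index at a time gives $\E M^r\le(m/N+r)^r$. Therefore
\[
2\eps\le p\le\Big(\frac{k\,(m/N+r)}{d'}\Big)^r .
\]
The assumption on $d$ gives $(2\eps)^{1/r}d'/k\ge2r$. Hence $m\ge N(2\eps)^{1/r}d'/(2k)\ge c\,d/(k\eps^{2-1/r})$. \qed

\subsection{Proof of Theorem~\ref{thm:lb-proper}}

Let $\alpha=\sum_{s\ge2}a_s4^{-s}>0$, $N=\lfloor(\alpha/(32\eps))^2\rfloor$ and $\rho^2=N/(2d)$. Draw a uniform coloring $\chi:[d]\to[N]$, and let $v_b$ be $\rho$ times the indicator vector of color $b$. With probability $\frac12$ the example is $(0,-1)$. Otherwise it is $(v_b,1)$ for a uniform color $b$.

Call $\chi$ \emph{balanced} if $\frac14\le\norm{v_b}^2\le1$ for all $b$. Balanced colorings give valid distributions. By the Chernoff bound and the assumptions on $\eps$ and $d$,
\begin{equation}\label{eq:params}
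\Pr[\chi\text{ is not balanced}]\le2Ne^{-d/(8N)}\le\frac1N\le\eps,\qquad\rho^2+\frac1{2N}\le\frac\alpha2 .
\end{equation}
We run the learner on all colorings, extending it arbitrarily to the unbalanced ones subject to its budget and to $h\in\F_K$. Let $\mathcal P_\chi$ be the law of its transcript.

The first lemma expresses the fact that a lone nonzero reading says nothing about color. Let $\chi^j$ be $\chi$ with the color of $j$ drawn again, and let $\delta_j$ be the expected total variation distance between $\mathcal P_\chi$ and $\mathcal P_{\chi^j}$.

\begin{lemma}\label{lem:tv}
$\sum_j\delta_j\le12\,mk\min\{k,N\}/N^2$.
\end{lemma}

\begin{proof}
Fix the sequence of labels. Examples with label $-1$ do not depend on the coloring. On an example with label $1$, the learner runs a decision tree of depth at most $k$ that is determined by the past. Let $Z$ be the set of attributes the tree reads on input $0$, and $Z_j$ the set it reads on input $\rho e_j$. For a given $j$, let $u_b$ be $v_b$ with entry $j$ set to zero; it is the same under $\chi$ and $\chi^j$. Call the pair $(j,b)$ \emph{exposed} if
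\begin{enumerate}
\item[(i)] $j\in Z$, and $u_b$ is nonzero somewhere on $Z\cup Z_j$; or
\item[(ii)] $j\notin Z$, and the tree reads $j$ on input $u_b$.
\end{enumerate}
There are at most $k\min\{2k,N\}$ pairs of kind (i). For a pair of kind (ii), the tree also reads $j$ on input $v_b$, so $v_b$ is nonzero somewhere on $Z$. This holds for at most $\min\{k,N\}$ colors, and each accounts for at most $k$ values of $j$. So for every tree and coloring there are at most $3k\min\{k,N\}$ exposed pairs.

Let $b=\chi(j)$ and $b'=\chi^j(j)$, and suppose $b\ne b'$. The two input distributions differ only in that $\{u_b+\rho e_j,\,u_{b'}\}$ is replaced by $\{u_b,\,u_{b'}+\rho e_j\}$. Hence the two laws of the leaf are at distance at most $2/N$. They are equal if neither $(j,b)$ nor $(j,b')$ is exposed. Indeed, if $j\notin Z$, then $j$ is read on none of the four inputs. If $j\in Z$, then $u_b$ and $u_{b'}$ reach the leaf of $0$, while $u_b+\rho e_j$ and $u_{b'}+\rho e_j$ reach the leaf of $\rho e_j$.

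Couple the runs on $\chi$ and $\chi^j$ example by example, using the symmetric maximal coupling until they first differ. Then
\[
\delta_j\le\frac2N\sum_t\Pr[\text{the runs agree before $t$, and $(j,b)$ or $(j,b')$ is exposed at $t$}].
\]
The pair $(\chi,\chi^j)$ is exchangeable, so the events for $b$ and for $b'$ have equal probability. Moreover $b'$ is uniform, and independent of $\chi$ and of the run on $\chi$. It follows that
\[
\delta_j\le\frac4{N^2}\sum_t\E\,\#\{b'':(j,b'')\text{ is exposed at time $t$ in the run on }\chi\}.
\]
Summing over $j$ proves the lemma.
\end{proof}

For balanced $\chi$, define
\[
\mu_\chi=\E[y\Phi(x)]=\frac1{2N}\sum_b\big(\Phi(v_b)-\Phi(0)\big),
\]
and put $\mu_\chi=0$ otherwise. Let $f_{\hat w}$ be the output of the learner, with $\norm{\hat w}\le1$. The second lemma shows that without knowledge of the colors, $\hat w$ cannot be well aligned with $\mu_\chi$.

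\begin{lemma}\label{lem:corr}
If $\frac1d\sum_j\delta_j\le\alpha/2$, then $\E\ip{\hat w,\mu_\chi}\le\sqrt{a_1/2+\alpha/2}\,/(2\sqrt N)$.
\end{lemma}

\begin{proof}
Draw $\chi'$ independently from the posterior of $\chi$ given the transcript, and let $v'_b$ be its vectors. Then
\[
(\E\ip{\hat w,\mu_\chi})^2\le\E\norm{\E[\mu_\chi\mid\text{transcript}]}^2=\E\ip{\mu_\chi,\mu_{\chi'}} .
\]
Define
\[
F_j=\min\big\{1,\ \rho^2\,\#\{i\ne j:\chi(i)=\chi(j),\ \chi'(i)=\chi'(j)\}\big\}.
\]
If both colorings are balanced, the numbers $\ip{v_b,v'_{b'}}$ lie in $[0,1]$ and sum to $\rho^2d=N/2$. So
\[
4N\ip{\mu_\chi,\mu_{\chi'}}=\frac1N\sum_{s\ge1}a_s\sum_{b,b'}\ip{v_b,v'_{b'}}^s
\le\frac{a_1}2+\frac1N\sum_{b,b'}\ip{v_b,v'_{b'}}^2
=\frac{a_1}2+\frac1{2d}\sum_j(\rho^2+F_j).
\]
The resulting inequality is trivial if either coloring is unbalanced.

Suppose that $\chi'$ is generated from a transcript with law $\mathcal P_{\chi^j}$ instead of $\mathcal P_\chi$. This changes $\E F_j$ by at most $\delta_j$. After the change, $\chi(j)$ is uniform and independent of $\chi'$ and of the other colors, and $\chi'$ is still a uniform coloring. Hence $\E F_j\le\rho^2d/N^2+\delta_j=1/(2N)+\delta_j$. With \eqref{eq:params} we obtain $4N\,\E\ip{\mu_\chi,\mu_{\chi'}}\le a_1/2+\alpha/2$.
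\end{proof}

We can now finish the proof. Let $\chi$ be balanced. The vectors $\Phi(v_b)-\Phi(0)$ are orthogonal and have norm at most $1$, and
\[
4N\norm{\mu_\chi}^2=\frac1N\sum_b\sum_{s\ge1}a_s\norm{v_b}^{2s}\ge\frac{a_1}2+\alpha .
\]
For every $w$ we have $L(f_w)=\frac12-\ip{w,\mu_\chi}+\frac12\E f_w(x)^2$. For $w=\mu_\chi/\norm{\mu_\chi}$ we have $f_w(0)=0$, and $\E f_w(x)^2\le1/(2N)$ by Bessel's inequality. So the excess risk of the learner is at least $\norm{\mu_\chi}-\ip{\hat w,\mu_\chi}-1/(4N)$.

Suppose the hypothesis of Lemma~\ref{lem:corr} holds. Then the balanced colorings contribute to the expected excess risk at least
\[
\frac{(1-1/N)\sqrt{a_1/2+\alpha}-\sqrt{a_1/2+\alpha/2}}{2\sqrt N}-\frac1{4N}
\ \ge\ \frac\alpha{8\sqrt N}-\frac1N\ \ge\ 3\eps ,
\]
where we used $a_1/2+\alpha\le1$. This contradicts $\eps$-accuracy. Hence $\sum_j\delta_j>\alpha d/2$, and Lemma~\ref{lem:tv} gives
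\[
m\ge\frac\alpha{24}\max\Big\{\frac{dN}k,\frac{dN^2}{k^2}\Big\}.
\]
Since $N=\Theta(\alpha^2/\eps^2)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lb-budget}}

(a) Let the first $2r$ attributes take the values $\pm1/\sqrt{2r}$, let the others be zero, and let $y=\pm1$. Let $A$ be the product of the signs of the first $r$ attributes, and $A'$ that of the next $r$. Put $\gamma=\frac12\sqrt{a_r/(2r)^r}$ and $f_\pm=\gamma(A\mp A'/2)$. On this domain both functions belong to $\F_K$. Let $\D_\pm$ have the following density with respect to the uniform distribution on $(x,y)$:
\[
(1\pm AA'/2)(1+yf_\pm)=1\pm AA'/2+\tfrac34\gamma\,yA .
\]
The two densities differ only in the term $AA'$, which averages to zero if any of the first $2r$ attributes is unread. So for $k<2r$ the transcript has the same law in both cases.

Under $\D_\pm$ we have $\E[y\mid x]=f_\pm$, so the excess risk of $h$ is $\frac12\E(h-f_\pm)^2$. Both marginal densities of $x$ are at least $\frac12$, and $|f_+-f_-|=\gamma$. The two excess risks therefore sum to at least $\gamma^2/8$. One of them has expectation at least $\gamma^2/16=a_r/(64(2r)^r)$.

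(b) Use the construction from the proof of Theorem~\ref{thm:lb-improper} with $N=1$. Then $\min_{\F_K}L\le\frac12-\frac{\gamma_0}2$. As before $\E L(h)\ge(1-p)/2$, where now $p$ is the probability that all $r$ nonzero entries of a single example are read. If the attributes are chosen independently of the data, then $p\le m(k/d')^r$. Accuracy $\gamma_0/4$ therefore requires $m\ge\frac{\gamma_0}2(d'/k)^r$. \qed

\end{document}
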